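# Elementary Proofs of Non-Lipschitzian Bounds on Optimal Values in Stochastic Optimization Under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short, self-contained proofs of the confidence bounds of Tong, Liu and Royset (2025) for the optimal value of a stochastic optimization (SO) problem. (i) Their theorem on convex, heavy-tailed problems is proved, with a smaller constant, from one application of the mean value theorem. (ii) Their bound for nonconvex, light-tailed problems is proved by rounding to a grid, with no Gaussian process theory. (iii) Their truncation analysis of over-parameterized models is replaced by one application of Hölder's inequality, which also gains a factor $N^{-1/2}$ in the rate. The last two results are false as printed. We give counterexamples and prove the corrected statements.

## 1. Introduction

We study the SO problem

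$$F^*:=\min_{\mathbf x\in\mathcal X}F(\mathbf x),\qquad F(\mathbf x):=\mathbb E[f(\mathbf x,\xi)],$$

where $\mathcal X\subset\mathbb R^d$ is nonempty and compact, $f:\mathbb R^d\times\Xi\to\mathbb R$ is measurable, and $F$ is finite on $\mathcal X$ with a minimizer $\mathbf x^*$. For i.i.d. copies $\xi_1,\dots,\xi_N$ of $\xi$, put $F_N(\mathbf x):=N^{-1}\sum_j f(\mathbf x,\xi_j)$. Sample average approximation (SAA) and diametrical risk minimization (DRM) with radius $\gamma>0$ have the optimal values

$$F_N^*:=\inf_{\mathbf x\in\mathcal X}F_N(\mathbf x),\qquad F_\gamma^*:=\inf_{\mathbf x\in\mathcal X}\ \sup_{\|\mathbf v\|_2\le\gamma}F_N(\mathbf x+\mathbf v).$$

Tong, Liu and Royset (2025), hereafter TLR, turn these values into non-asymptotic confidence bounds (NCBs) for $F^*$ that contain no Lipschitz constant. Their proofs import an explicit Marcinkiewicz inequality, an explicit Bernstein inequality, and Sudakov's minoration with a sharp estimate of Gaussian maxima. They also analyze a truncated auxiliary optimization problem.

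**Main Research Question:** *Can the same NCBs be obtained by short elementary arguments, with no loss in the constants?*

We answer this for each of TLR's three main theorems.

*Main result 1.* Theorem 4.1 gives the convex, heavy-tailed NCB of TLR's Theorem 4.1, with the factor $2.74\,(6/\alpha)^{1/p}\sqrt{p/N}$ reduced to $(2/\alpha)^{1/p}\sqrt{(p-1)/N}$. Section A contains the whole proof.

*Main result 2.* Theorem 4.3 implies TLR's Theorem 4.7, once a misprinted sign there is corrected.

*Main result 3.* Theorem 4.5 implies TLR's Theorem 4.13, once a missing exponent there is restored. It improves the rate from $N^{1/p-1/2}$ to $N^{1/p-1}$.

The proofs use only calculus, the inequalities of Hölder and Markov, and Stirling's lower bound for the Gamma function.

### 1.1. Organization

Sections 2 and 3 cover earlier work and the assumptions. Section 4 states the theorems and compares them with the printed versions, and Section 5 concludes. The proofs are in Sections A–D.

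### 1.2. Notation

We write $\|\cdot\|_p$ for the $p$-norm on $\mathbb R^d$, and $\|Y\|_{L^p}:=(\mathbb E\|Y\|_p^p)^{1/p}$ for a random vector $Y$. A claim holds "with probability at least $1-\alpha$" if it holds on a measurable event of at least that probability. Throughout, $\alpha\in(0,1)$.

TLR use $p$ both for a moment order and for a norm on $\mathcal X$. In the nonconvex results we separate the two roles. Fix any $s\in[1,\infty)$, let $1/r+1/s=1$, and define

$$R:=\max_{\mathbf x\in\mathcal X}\|\mathbf x\|_r,\qquad \Delta_{r,s}:=\frac{4\pi\ln2}{\pi^{1/s}}\,\Gamma\Big(\frac{s+1}2\Big)^{2/s}R^2,\qquad H:=\frac{\Delta_{r,s}\,d^{2/s}}{\gamma^2}.$$

TLR's bounds involve $L:=H+\ln(4/\alpha)>1$. Ours involve $\Lambda:=4H+\ln(2/\alpha)\le4L$.

## 2. Related Work

Two deterministic reductions are taken from earlier work, and TLR use both. Linearizing a convex SAA at the single point $\mathbf x^*$ is the approach of Guigues, Juditsky and Nemirovski (2017). Bounding the DRM objective from below on a finite net is due to Norton and Royset (2023). Our simplifications concern the estimates that follow these reductions.

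The moment inequality (2) below is known, with the same constant, for martingales (Rio, 2009; see also Pinelis, 1994). Rio bounds a second derivative by Hölder's inequality, solves the resulting differential inequality, and inducts on the number of summands. We borrow the first step. For i.i.d. summands, a symmetry identity makes the other two unnecessary. That identity is the usual leave-one-out device of Stein's method, which has been applied to moment inequalities by Chatterjee (2007) and by Chen, Raič and Thành (2021).

The order of the covering numbers of $\ell_r$-balls was determined by Schütt (1984), and their link with counting grid points is well known (Kühn, Mayer and Ullrich, 2016). Lemma D.1 is a short explicit estimate of this kind. Step 1 of Section B is the classical proof of Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2). Section C combines the "Occam's razor" union bound of Blumer et al. (1987) with a Paley–Zygmund type use of Hölder's inequality.

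## 3. Assumptions and Preliminaries

Fix $p\ge2$ and let $q=p/(p-1)$. Each theorem uses one of the following assumptions, which collect TLR's hypotheses (see also Section 4.3).

**Assumption 3.1** (Convex, heavy-tailed). The set $\mathcal X$ is convex, with $q$-norm diameter at most $\mathcal D_q$. Each $f(\cdot,\xi)$ is convex on a neighborhood of $\mathcal X$, and $F$ is differentiable at $\mathbf x^*$. There is a measurable $g(\xi)\in\partial f(\mathbf x^*,\xi)$ with $\mathbb E[g(\xi)]=\nabla F(\mathbf x^*)$, and

$$\|f(\mathbf x^*,\xi)-F^*\|_{L^p}\le\sigma_f,\qquad \|g(\xi)-\nabla F(\mathbf x^*)\|_{L^p}\le\sigma_g.$$

**Assumption 3.2** (Light-tailed). For all $\mathbf x\in\mathcal X$, $\|f(\mathbf x,\xi)-F(\mathbf x)\|_{\psi_1}\le\sigma_\psi$, where $\|Y\|_{\psi_1}:=\inf\{t>0:\mathbb E e^{|Y|/t}\le2\}$.

**Assumption 3.3** (Non-negative, heavy-tailed). For all $\mathbf x\in\mathcal X$, $f(\mathbf x,\cdot)\ge0$ and $\|f(\mathbf x,\xi)-F(\mathbf x)\|_{L^p}\le\sigma_f'$.

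For the nonconvex results, Lemma D.1 supplies a deterministic set $\mathcal V\subseteq\mathcal X$ with $\ln|\mathcal V|\le4H$ that meets every closed Euclidean $\gamma$-ball centered in $\mathcal X$. Hence

$$F_\gamma^*\ge\min_{\mathbf v\in\mathcal V}F_N(\mathbf v),\qquad |\mathcal V|\,e^{-\Lambda}\le\alpha/2.\tag{1}$$

## 4. Non-Asymptotic Confidence Intervals

### 4.1. SAA-Based NCBs for Convex SO

**Theorem 4.1** (Convex SO, heavy-tailed). *Let Assumption 3.1 hold and put*

$$\varepsilon:=\Big(\frac2\alpha\Big)^{1/p}\sqrt{\frac{p-1}N}.$$

*With probability at least $1-\alpha$, every $\widehat{\mathbf x}_\delta\in\mathcal X$ with $F_N(\widehat{\mathbf x}_\delta)\le F_N^*+\delta$ satisfies*

$$F_N(\widehat{\mathbf x}_\delta)-\varepsilon\sigma_f-\delta\ \le\ F^*\ \le\ F_N(\widehat{\mathbf x}_\delta)+\varepsilon(\sigma_g\mathcal D_q+\sigma_f).$$

*Proof.* See Section A. ∎

*Remark 4.2.* TLR's Theorem 4.1 is this statement with $2.74\,(6/\alpha)^{1/p}\sqrt{p/N}$ in place of $\varepsilon$. That number exceeds $2.74\,\varepsilon$ for every $p$, and exceeds $6.7\,\varepsilon$ for $p=2$. Their theorem therefore follows.

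### 4.2. DRM-Based NCBs for Nonconvex SO

**Theorem 4.3** (Nonconvex SO, light-tailed). *Let Assumption 3.2 hold and put $b(t):=\sqrt{2t/N}+t/N$. Each of the following holds with probability at least $1-\alpha/2$:*

$$F^*\ge F_N^*-\sigma_\psi\, b\big(\ln(2/\alpha)\big),\qquad F^*\le F_\gamma^*+\sigma_\psi\, b(\Lambda).$$

*Proof.* See Section B. ∎

*Remark 4.4.* The DRM objective at any feasible point is at least $F_\gamma^*$, and

$$b(\Lambda)\le b(4L)=4\sqrt{\frac L{2N}}+\frac{4L}N.$$

This gives TLR's Theorem 4.7 with the sign of its last term corrected. Their Lemma 4.6, with the corresponding sign corrected, follows from $\ln(2/\alpha)\le4\ln(4/\alpha)$.

**Theorem 4.5** (Over-parameterized models, heavy-tailed). *Let Assumption 3.3 hold. With probability at least $1-\alpha/2$,*

$$F_\gamma^*=0\quad\Longrightarrow\quad F^*\le\sigma_f'\,e^{\Lambda/N}(\Lambda/N)^{1-1/p}.$$

**Corollary 4.6.** *On the same event, $F_\gamma^*=0$ implies*

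$$F^*\Big(1-\frac{7L}{\sqrt N\,\ln2}\Big)\le\frac{8L}{\ln2}\Big(1+\frac c{p-1}\Big)N^{1/p-1/2}\tag{$*$}$$

*with $c=(\sigma_f')^p$. It also implies $(*)$ with $c=\sigma_f'$ whenever $\min\{p-1,\sigma_f'\}\le2\sqrt N$.*

*Proof.* See Section C. ∎

TLR's Theorem 4.13 assumes $F_\gamma^*=0$ and asserts $(*)$. The accompanying lower bound needs no probability, because $F_\gamma^*=0$ gives $F_N^*=0\le F^*$.

### 4.3. Discussion of the Printed Statements

We read TLR's $q=p/(1-p)$ as the conjugate exponent $p/(p-1)$. Our statements differ from the printed ones in four further places. The first two are conventions that TLR's proofs use implicitly, and the last two are corrections. Each is necessary. The examples below are not used in any proof.

*The feasible region of a convex problem is convex.* Otherwise, take $\mathcal X=\{0,1\}$, $f(x,\xi)=\xi x^2-x/2$, $\xi$ uniform on $\{0,2\}$, and $N=1$. Then $x^*=0$, $F^*=0$, and $\sigma_f,\sigma_g$ may be arbitrarily small. Yet $F_N^*=-1/2$ with probability $1/2$.

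*The DRM norm cannot be arbitrary.* TLR's use of Sudakov's minoration presumes the Euclidean norm. Let $d=2N$, let $\mathcal X$ consist of the sign vectors with sum zero, and let $f(\mathbf x,\xi)=1+\operatorname{sign}(x_\xi)$ with $\xi$ uniform on $\{1,\dots,d\}$. For the norm $M\|\cdot\|_2$ and $\gamma=M/2$, every sample gives $F_\gamma^*=0$, while $F^*=1$. Since $H\to0$ as $M\to\infty$, both nonconvex bounds (with $p>2$ in the second) would fail for large $N$ and $M$.

*The sign in TLR's Theorem 4.7.* The last term is printed as $-4\sigma_\psi L/N$. For $f(x,\xi)=\xi$ a random sign and $\mathcal X=[0,1]$, the asserted upper bound then tends to $-\infty$ as $\gamma\to0$. TLR's introduction and proof have the plus sign.

*The exponent in TLR's Theorem 4.13.* It is printed with $c=\sigma_f'$, but Markov's inequality in their display (24) yields $c=(\sigma_f')^p$. To refute the printed form, take $d=40$, $\mathcal X=\{-1,1\}^d$, $\xi$ uniform on $\mathcal X$, $\gamma=1/2$, $\alpha=0.1$, $N=2^d-1$, and

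$$f(\mathbf x,\xi)=(p-1)\,\mathbf 1\{\operatorname{sign}(\mathbf x)=\xi\}.$$

Every sample misses a vertex, so $F_\gamma^*=0$ always. Also $F^*=(p-1)2^{-d}$, and we may take $\sigma_f'=p-1$. For $s\le2$, which includes $s=q$, and a standard normal $\zeta$,

$$\Delta_{r,s}=2\pi\ln2\,\|\zeta\|_{L^s}^2R^2\le2\pi\ln2\;d^{2/r}.$$

Thus $L<28000$, and the bracket on the left of $(*)$ exceeds $0.7$. As $p\to\infty$, the left side diverges, while the right side with $c=\sigma_f'$ stays bounded.

## 5. Conclusions

The convex NCB rests on the mean value theorem, the light-tailed NCB on counting grid points, and the over-parameterized NCB on the probability of a zero loss. The first two proofs replace TLR's imported inequalities by a few lines each. The third removes the auxiliary problem and all use of concentration inequalities. It also gives a bound that vanishes as $N\to\infty$ when $p=2$, which $(*)$ does not.

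## A. Proof of Theorem 4.1

**Step 1.** We show that the average $\bar Y$ of i.i.d. centered random vectors $Y_1,\dots,Y_N\in L^p$ satisfies

$$\|\bar Y\|_{L^p}\le\sqrt{\frac{p-1}N}\,\|Y_1\|_{L^p}.\tag{2}$$

The $p$th powers of both sides add over coordinates, so we may take the $Y_j$ scalar. For $t\in[0,1]$, let $S_t:=tY_1+Y_2+\dots+Y_N$ and $h(t):=\mathbb E|S_t|^p$. By dominated convergence, with a multiple of $(\sum_j|Y_j|)^p$ as majorant,

$$h'(t)=p\,\mathbb E\big[Y_1S_t|S_t|^{p-2}\big],\qquad h''(t)=p(p-1)\,\mathbb E\big[Y_1^2|S_t|^{p-2}\big]\ge0.$$

Since $Y_1$ is centered and independent of $S_0$, we have $h'(0)=0$, so $h$ is nondecreasing. By symmetry, the factor $Y_1$ in $h'(1)$ may be replaced by any $Y_j$, and hence by their average $S_1/N$. Thus $h'(1)=p\,h(1)/N$. The mean value theorem and Hölder's inequality give, for some $t\in(0,1)$,

$$\frac pN\,h(1)=h''(t)\le p(p-1)\|Y_1\|_{L^p}^2\,h(t)^{1-2/p}\le p(p-1)\|Y_1\|_{L^p}^2\,h(1)^{1-2/p}.$$

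Hence $h(1)^{2/p}\le N(p-1)\|Y_1\|_{L^p}^2$, which is (2).

**Step 2.** Let $Z:=F_N(\mathbf x^*)-F^*$ and $G:=N^{-1}\sum_jg(\xi_j)-\nabla F(\mathbf x^*)$. By (2) and Markov's inequality, each of the bounds $|Z|\le\varepsilon\sigma_f$ and $\|G\|_p\le\varepsilon\sigma_g$ fails with probability at most $\alpha/2$.

Optimality of $\mathbf x^*$ gives $\langle\nabla F(\mathbf x^*),\widehat{\mathbf x}_\delta-\mathbf x^*\rangle\ge0$. So $\delta$-optimality and the subgradient inequality yield

$$Z+\delta\ \ge\ F_N(\widehat{\mathbf x}_\delta)-F^*\ \ge\ Z+\langle G+\nabla F(\mathbf x^*),\widehat{\mathbf x}_\delta-\mathbf x^*\rangle\ \ge\ Z-\mathcal D_q\|G\|_p.$$

Inserting the two bounds proves the theorem. ∎

## B. Proof of Theorem 4.3

**Step 1.** Let $\mathbb EY=0$ and $\mathbb Ee^{|Y|}\le2$. For $y>0$ and an integer $k\ge2$, three consecutive terms of the exponential series give

$$e^y-1\ge\frac{y^k}{k!}\Big(\frac ky+1+\frac y{k+1}\Big)\ge\frac{2y^k}{k!},$$

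because $k/y+y/(k+1)\ge2\sqrt{k/(k+1)}\ge1$. Therefore $\mathbb E|Y|^k\le k!/2$. For $0<\lambda<1$, it follows that

$$\mathbb Ee^{\lambda Y}\le1+\frac12\sum_{k\ge2}\lambda^k\le\exp\Big(\frac{\lambda^2}{2(1-\lambda)}\Big).$$

Given $t>0$, put $a=\sqrt{2t/N}$ and $\lambda=a/(1+a)$. By Markov's inequality, the average of $N$ independent copies of $Y$ satisfies

$$\operatorname{Prob}\big[\bar Y>b(t)\big]\le\exp\Big(N\lambda\Big[\frac a2-a-\frac{a^2}2\Big]\Big)=e^{-t}.\tag{3}$$

**Step 2.** Apply (3) to $Y=\pm(f(\mathbf x,\xi)-F(\mathbf x))/\sigma_\psi$. For each $\mathbf x\in\mathcal X$ and each sign,

$$\operatorname{Prob}\big[\pm(F_N(\mathbf x)-F(\mathbf x))>\sigma_\psi b(t)\big]\le e^{-t},$$

and this is trivially true if $\sigma_\psi=0$. The lower bound follows from $F_N^*\le F_N(\mathbf x^*)$ with $t=\ln(2/\alpha)$.

For the upper bound, take $t=\Lambda$ and a union bound over $\mathcal V$. By (1), with probability at least $1-\alpha/2$,

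$$F_\gamma^*\ge\min_{\mathbf v\in\mathcal V}F_N(\mathbf v)\ge F^*-\sigma_\psi b(\Lambda).\qquad∎$$

## C. Proofs of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.* Let $\tau:=\Lambda/N$ and $\rho(\mathbf v):=\operatorname{Prob}[f(\mathbf v,\xi)=0]$. Since $f\ge0$, we have $\operatorname{Prob}[F_N(\mathbf v)=0]=\rho(\mathbf v)^N$. By (1) and a union bound, with probability at least $1-\alpha/2$, every $\mathbf v\in\mathcal V$ with $F_N(\mathbf v)=0$ has $\rho(\mathbf v)\ge e^{-\tau}\ge1-\tau$.

If $F_\gamma^*=0$, then (1) provides such a $\mathbf v$. Hölder's inequality gives

$$e^{-\tau}F^*\le\rho(\mathbf v)F(\mathbf v)=\mathbb E_\xi\big[(f(\mathbf v,\xi)-F(\mathbf v))\,\mathbf 1\{f(\mathbf v,\xi)>0\}\big]\le\sigma_f'\,\tau^{1-1/p}.\qquad∎$$

*Proof of Corollary 4.6.* If $\sqrt N\le10L$, the left side of $(*)$ is nonpositive, because $F^*\ge0$ and $7/\ln2>10$. Otherwise $\tau\le4L/N<0.04$, and Theorem 4.5 gives $F^*\le5L\sigma_f'N^{1/p-1}$. Since $8/\ln2>10$, it suffices to have

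$$\frac{\sigma_f'}{2\sqrt N}\le1+\frac c{p-1}.$$

For $c=(\sigma_f')^p$, this follows from Young's inequality $\sigma\le1+\sigma^p/p$. For $c=\sigma_f'$, it is immediate when $\min\{p-1,\sigma_f'\}\le2\sqrt N$. ∎

## D. Auxiliary Lemma

**Lemma D.1.** *There is a set $\mathcal V\subseteq\mathcal X$ with $\ln|\mathcal V|\le4H$ such that every point of $\mathcal X$ lies within Euclidean distance $\gamma$ of a point of $\mathcal V$.*

*Proof.* Stirling's bound $\Gamma(z)\ge\sqrt{2\pi}\,z^{z-1/2}e^{-z}$ at $z=(s+1)/2$ gives

$$\Delta_{r,s}\ge\frac{4\pi\ln2}{e^2}(s+1)R^2\ge1.1\,(s+1)R^2.$$

It therefore suffices to achieve $\ln|\mathcal V|\le4.2\max\{s,2\}\,d^{2/s}R^2/\gamma^2$.

The case $s<2$ follows from the case $s=2$, since then $d\|\mathbf x\|_2^2\le d^{2/s}\|\mathbf x\|_r^2$ by Hölder's inequality. So let $\theta:=2/s\le1$, which means $r\le2$. If $\gamma\ge2R$, one point suffices. Otherwise, rescale so that $R=1$ and $\gamma<2$. By continuity, there is $u\in(0,d)$ with

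$$(u/d)^{1-\theta}\min\{1,u\}=\gamma^2/4.\tag{4}$$

*Rounding.* Put $\eta:=(u/d)^{1/r}$. Round each coordinate of $\mathbf x\in\mathcal X$ toward zero to a multiple of $\eta$. This writes $\mathbf x=\eta\mathbf k+\mathbf w$ with $\mathbf k\in\mathbb Z^d$ and $|w_i|\le\min\{\eta,|x_i|\}$. Since $(2-r)/r=1-\theta$,

$$\|\mathbf k\|_1\le\|\mathbf k\|_r^r\le d/u,\qquad \|\mathbf w\|_2^2\le\eta^{2-r}\|\mathbf w\|_r^r\le\eta^{2-r}\min\{1,u\}=\gamma^2/4.$$

Two points with the same $\mathbf k$ are thus at most $\gamma$ apart. Let $\mathcal V$ contain one point of $\mathcal X$ for each $\mathbf k$ that occurs.

*Counting.* Summing a geometric series in each coordinate,

$$|\mathcal V|\,(1+2u)^{-d/u}\le\sum_{\mathbf k\in\mathbb Z^d}(1+2u)^{-\|\mathbf k\|_1}=(1+1/u)^d\le e^{d/u}.$$

Take logarithms and multiply by (4):

$$\frac{\gamma^2}4\ln|\mathcal V|\le(d/u)^\theta\min\{1,u\}\big(1+\ln(1+2u)\big)\le\frac{2.1\,d^\theta}\theta.$$

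For $u\le1$, the last step holds because $1+\ln3<2.1$. For $u\ge1$, it holds because

$$1+\ln(1+2u)\le2.1+\ln u\le\frac{2.1}\theta(1+\theta\ln u)\le\frac{2.1}\theta\,u^\theta.$$

Hence $\ln|\mathcal V|\le4.2\,s\,d^{2/s}/\gamma^2$, as required. ∎
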